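\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{url,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\vc}{\mathbf}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kk}{{\mathbf{k}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
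\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Qr}{\overline{\mathbf{Q}}^{\,r}}
\newcommand{\hK}{\widehat{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\begin{document}
\frenchspacing

\title{Prescribed Long-run Dynamics and Chaos in a PS-queue with Multistage Service and Stage-dependent Impatience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an overloaded Markovian processor-sharing queue in which every customer passes through a fixed number of identically distributed service stages and abandons at a rate that depends on the stage. Its fluid model has a unique invariant point, which is known to attract all solutions when the abandonment rates are equal. We show that with unequal rates the long-run behaviour can be prescribed. Take any $C^1$ vector field, in any dimension, that points into a smooth compact domain. For a suitable number of stages and suitable rates, and from almost every initial state, the fluid queue length eventually performs small oscillations whose squared amplitudes follow this field, up to a change of time scale and an arbitrarily small error in the velocity. The fluid-scaled stationary distributions concentrate on the region where this happens. In particular, a single PS-queue can be chaotic from almost every initial state, can have arbitrarily many attractors, and can mix exponentially slowly. The construction uses many stages and widely different rates, which we do not estimate.

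\vspace{2ex} \textit{Keywords:} processor-sharing, impatience, fluid limits, Lyapunov functions, chaos, stationary distributions.

\vspace{2ex} \textit{MSC2020:} Primary 60K25, 37D45; Secondary 37G05, 45J05, 90B22.
\end{abstract}

\section{Introduction}
The queue considered here comes from a model of a freelance job website due to Remerova and Zwart \cite{RZ}. Jobs are posted at rate $\lambda$. Freelancers visit at rate $\mu$, and each of them applies for one job chosen at random. A job is withdrawn when it has collected $I$ applications or when its owner runs out of patience. If applications are counted as completed stages of service, this is a processor-sharing (PS) queue with $I$ stages; the link between random selection and PS goes back to Borst et al.\ \cite{BBMNQ}. We let the impatience rate $\nu_i$ of the owner depend on the number $i$ of applications received so far.

One studies the fluid model of such a system in order to predict its steady state from the invariant point. For a common impatience rate, \cite[Theorem 3]{RZ} shows that all fluid solutions converge to that point, building on Gromoll et al.\ \cite{GRZ}. A similar result holds for monotone bandwidth-sharing networks \cite{RRZ}. Lyapunov functions are available for PS with routing and no impatience (Bramson \cite{Bramson}), and for PS with class-dependent impatience and no routing. Remark 1 of \cite{RZ} asks for a Lyapunov function when both features are present, and proposes one for two classes with different impatience rates. Behind this lies the question of what an overloaded PS-queue with routing and impatience can do in the long run.

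Our answer is that it can imitate any dissipative differential equation, even with tandem routing and equal service rates. Given a $C^1$ vector field $\vc{F}$ that points into a smooth compact domain of dimension $d$, we choose $I$, $\lambda$, $\mu$ and the $\nu_i$ with the following property. From almost every initial state, the fluid queue length eventually deviates from its invariant value by approximately a sum of $d$ small oscillations, and their squared amplitudes are driven by a multiple of $\vc{F}$, up to an arbitrarily small error (Theorem~\ref{th:main}). For suitable $\vc{F}$, almost every fluid solution is chaotic, and there are as many attractors as we please (Theorem~\ref{th:chaos}). Since these statements are global, they also determine where the stochastic queue is found in steady state. Its stationary distributions concentrate on the region that imitates $\vc{F}$, and they give exponentially small mass to a neighbourhood of the unique invariant point (Theorem~\ref{th:stat}).

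Unstable invariant points and periodic behaviour are known in other queueing models; see Rybko et al.\ \cite{RSV}, Stolyar and Yudovina \cite{SY}, Perry and Whitt \cite{PW}, and Ao et al.\ \cite{ADLS}. Chaos has been found in deterministic systems with switching or discrete-time decision rules \cite{CSR,FHH}, and Gamarnik and Katz \cite{GK} simulate counter machines by priority networks. Our system has one server, no control and a smooth fluid model. The recent work of Loeser \cite{Loeser} on multiclass PS with reneging gives fluid and diffusion limits at the process level, whereas we are concerned with large times.

The proof has two main parts. First, a block of very impatient stages followed by a long block of patient ones makes the queue behave like a logistic equation with memory. The memory kernel is a survival function, so it has to be decreasing. Second, we construct a decreasing kernel for which this equation has no non-zero solution bounded on the whole time axis, but dissipates no energy at finitely many chosen frequencies. Small changes of the kernel at these frequencies then produce any polynomial law for the squared amplitudes. The realisation of vector fields inside a given class of equations is an established subject; see Pol\'a\v{c}ik \cite{Polacik}, Faria and Magalh\~aes \cite{FM} and, closest to our second part, Choi and LeBlanc \cite{CL} on amplitude equations of delay equations. In those works the nonlinearity is free and the conclusions are local. Here the nonlinearity is dictated by the queue and the conclusions are global. We also borrow the energy argument for kernels of positive type \cite{NS}, the Manley--Rowe relations \cite{MR}, Rantzer's use of volume growth to prove almost global attraction \cite{Rantzer}, and the comparison of entrance and exit probabilities from Freidlin--Wentzell theory \cite{FW}.

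The construction takes several limits in succession, and we obtain no bound on $I$ or on the ratios of the $\nu_i$. It would be interesting to know how few stages suffice for chaos. We also do not determine the behaviour of the solution that starts from the empty state.

Section~\ref{sec:stoch} describes the stochastic model. Sections~\ref{sec:fluid} and~\ref{sec:limit} state the results on the fluid model and on stationary distributions. Section~\ref{sec:log} treats the logistic equation, and Section~\ref{sec:red} reduces the queue to it. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:statproof}.

\paragraph{Notation} We write $\R_+:=[0,\infty)$, $\mathbb{T}:=\R/2\pi\mathbb{Z}$ and $\ii:=\sqrt{-1}$. The Euclidean norm is $|\cdot|$, the $L_1$-norm is $\|\cdot\|_1$, and $\vc{e}_j$ are the unit vectors. The $C^1$ norm of a map is the larger of the suprema of its norm and of the operator norm of its derivative. The Laplace transform of $K$ is $\hK(s):=\int_0^\infty e^{-sa}K(a)\,da$. A solution of a differential equation is \emph{entire} if it is defined for all real times. The letters $c$ and $C$ denote positive constants that may change from line to line.

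\section{Stochastic model}\label{sec:stoch}
Customers arrive at a PS-server according to a Poisson process of rate $\lambda$. Each of them needs $I$ consecutive stages of service, numbered $0,\ldots,I-1$, whose sizes are independent and exponential with parameter $\mu$. A customer at stage $i$ abandons at rate $\nu_i>0$. The vector $\vc{Q}(t)$ of the numbers of customers at each stage is a Markov chain with transitions
\[
\begin{array}{ll}
\vc{q}\to\vc{q}+\vc{e}_0 & \text{at rate }\lambda,\\
\vc{q}\to\vc{q}-\vc{e}_i+\vc{e}_{i+1} & \text{at rate }\mu q_i/\|\vc{q}\|_1,\\
\vc{q}\to\vc{q}-\vc{e}_i & \text{at rate }\nu_iq_i,
\end{array}
\]
where $\vc{e}_I:=\vc{0}$ and $0/0:=0$. On the website, $Q_i(t)$ is the number of jobs with $i$ applications. All the queues in this paper are overloaded.

\begin{assumption}\label{ass:load}
$\lambda I>\mu$.
\end{assumption}

\section{Fluid model}\label{sec:fluid}

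\begin{definition}
A \emph{fluid model solution (FMS)} is a function $\vc{z}\colon\R_+\to\R_+^I\setminus\{\vc{0}\}$ such that, with $x:=z_0+\cdots+z_{I-1}$,
\begin{equation}\label{eq:fluid}
z_0'=\lambda-\mu\frac{z_0}{x}-\nu_0z_0,\qquad
z_i'=\mu\frac{z_{i-1}-z_i}{x}-\nu_iz_i,\quad i\ge1.
\end{equation}
A non-empty compact set $\cU\subset\R_+^I\setminus\{\vc{0}\}$ is \emph{trapping} if every FMS that starts in $\cU$ lies in the interior of $\cU$ at all positive times.
\end{definition}

The number of outstanding stages, $V:=\sum_i(I-i)z_i$, satisfies
\[
\lambda I-\mu-\nu_{\max}V\le V'\le\lambda I-\mu-\nu_{\min}V .
\]
Hence every non-zero initial state gives a unique FMS, and its coordinates are positive for $t>0$. Let $\cG$ be the union of the non-negative entire solutions along which $V$ stays between $(\lambda I-\mu)/\nu_{\max}$ and $(\lambda I-\mu)/\nu_{\min}$. This set is compact and invariant, and every FMS approaches it.

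As in \cite[Theorem 2]{RZ}, there is exactly one invariant point $\vc{z}^*$. Indeed, an invariant point is determined by its norm $x$, which has to solve
\[
\lambda\sum_{i=0}^{I-1}\frac{\mu^i}{(\mu+\nu_0x)\cdots(\mu+\nu_ix)}=1,
\]
and the left-hand side decreases strictly from $\lambda I/\mu>1$ to $0$.

We now state the main result.

\begin{theorem}\label{th:main}
Let $D\subset(0,\infty)^d$ be compact and equal to the closure of a non-empty open set with smooth boundary. Let $\vc{F}$ be a $C^1$ vector field near $D$ that points strictly into $D$ on $\partial D$, and let $\eta>0$. Then there exist parameters $I,\lambda,\mu,\nu_0,\ldots,\nu_{I-1}$ satisfying Assumption~\ref{ass:load}, a trapping set $\cU\not\ni\vc{z}^*$, a smooth map $(\bxi,\bpsi)$ of $\cU$ onto $D\times\mathbb{T}^d$, and constants $\sigma,\varepsilon>0$ with the following properties.
\begin{itemize}
\item[\textup{(a)}] For Lebesgue-almost every initial state, the FMS enters $\cU$.
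\item[\textup{(b)}] Along every FMS in $\cU$ and at all times,
\[
|\bxi'-\sigma\vc{F}(\bxi)|\le\eta\sigma .
\]
\item[\textup{(c)}] On $\cU$,
\[
\Bigl|\,\|\vc{z}^*\|_1-\|\vc{z}\|_1-\varepsilon\sum_{j=1}^d\sqrt{\xi_j}\cos\psi_j\Bigr|\le\eta\varepsilon .
\]
Moreover, there are constants $0=\omega_0<\omega_1<\cdots<\omega_d$ such that $\sigma$ and all the $|\psi_j'-\omega_j|$ are at most $\eta\min_l(\omega_l-\omega_{l-1})$.
\end{itemize}
\end{theorem}

Any compact domain can be translated into $(0,\infty)^d$, and $D$ need not be connected. Part (c) says that $\bxi$ can be read off from the total queue length: the $\xi_j$ are the slowly varying intensities of $d$ well separated frequencies.

We say that an FMS has \emph{$p$ positive Lyapunov exponents} if the linearisation of \eqref{eq:fluid} along it has a $p$-dimensional space of solutions whose non-zero members $\vc{v}$ satisfy $\limsup_{t\to\infty}t^{-1}\ln|\vc{v}(t)|>0$.

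\begin{theorem}\label{th:chaos}
For any integers $p,\ell\ge1$, there is a queue as in Theorem~\ref{th:main} for which $\cU$ is a disjoint union of $\ell$ trapping sets, and every FMS that enters $\cU$ has $p$ positive Lyapunov exponents. In particular, the FMS has $p$ positive Lyapunov exponents for almost every initial state.
\end{theorem}

\begin{remark}[Lyapunov functions]
In the queues of Theorem~\ref{th:main}, there are solutions that start arbitrarily close to $\vc{z}^*$ and enter $\cU$. So no continuous function with a strict local minimum at $\vc{z}^*$ is non-increasing along all FMS's. For class-dependent impatience, this rules out the kind of stability proof sought in \cite[Remark 1]{RZ}. Our results say nothing about the case of a common impatience rate.
\end{remark}

\section{Fluid limits of stationary distributions}\label{sec:limit}
We use the scaling of \cite{RZ}. The chain $\vc{Q}^r$ has parameters $\lambda$, $\mu$ and $\nu_i/r$, and $\Qr(t):=\vc{Q}^r(rt)/r$. This chain is irreducible, and its total population is dominated by an $M/M/\infty$ queue with load $r\lambda/\nu_{\min}$. Hence $\Qr$ has a unique stationary distribution $\pi^r$. Let $t^r_{\mathrm{mix}}$ be the first time $t$ at which, for all initial states in $\cU$, the law of $\Qr(t)$ is within $1/4$ of $\pi^r$ in total variation.

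\begin{theorem}\label{th:stat}
For a queue as in Theorem~\ref{th:main}, there is a $c>0$ such that the following hold.
\begin{itemize}
\item[\textup{(a)}] $\pi^r(\cU)\ge1-e^{-cr}$ for all large $r$. Every weak limit point of $\pi^r$ as $r\to\infty$ is carried by $\cU$, is invariant under \eqref{eq:fluid}, and has no atoms.
\item[\textup{(b)}] If $D$ is disconnected, then $t^r_{\mathrm{mix}}\ge e^{cr}$ for all large $r$.
\end{itemize}
\end{theorem}

Thus every fluid limit of the stationary queue obeys Theorem~\ref{th:main}(b). For the queues of Theorem~\ref{th:chaos}, such a limit almost surely has $p$ positive Lyapunov exponents. The amplitude $\varepsilon$ is small, but it does not depend on $r$, so the unscaled queue length fluctuates on the scale $r$.

\section{A logistic equation with memory}\label{sec:log}
From now on $D$, $\vc{F}$ and $\eta$ are fixed. For $\vc{A}\in\mathbb{C}^d$ we write $A_j=\sqrt{\xi_j}\,e^{\ii\psi_j}$.

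\paragraph{A polynomial vector field} We first extend $\vc{F}$, approximately, to the whole orthant. Let $\varphi$ be the signed distance from $\vc{A}$ to the boundary of $\widetilde D:=\{\vc{A}\colon\bxi\in D\}$, negative inside. It depends on $\bxi$ only.

\begin{lemma}\label{lem:poly}
There exist $\delta>0$, $R\ge1$, $N\ge2$ and real polynomials $P_1,\ldots,P_d$ of degree at most $N-1$ such that the field $H_j(\bxi):=\xi_jP_j(\bxi)$ on $\R_+^d$ has the following properties.
\begin{itemize}
\item[\textup{(P1)}] $\|\vc{H}-\vc{F}\|_{C^1(D)}<\eta/2$.
\item[\textup{(P2)}] The set $\{\varphi\le2\delta\}$ lies in $\{\bxi\in(0,\infty)^d\colon\|\bxi\|_1<R\}$. On the collar $\{0\le\varphi\le2\delta\}$, the function $\varphi$ is smooth and $\langle\nabla\varphi,\vc{H}\rangle<0$.
\item[\textup{(P3)}] $\dv\vc{H}>0$ on $\{\varphi\ge2\delta,\ \|\bxi\|_1\le R\}$.
\item[\textup{(P4)}] $\sum_jH_j<0$ if $\|\bxi\|_1\ge R$, and $P_j\le-c\|\bxi\|_1^{N-1}$ for all $j$ if $\|\bxi\|_1\ge3R$.
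\end{itemize}
\end{lemma}

\begin{proof}
Choose $\delta$ small and $R$ large, so that (P2) holds for $\vc{F}$ and every point of the collar has a unique nearest point in $\widetilde D$. Put
\[
W(\vc{A}):=\int_{\widetilde D}e^{-\beta|\vc{A}-\vc{A}'|^2}\,d\vc{A}' .
\]
This function does not depend on $\bpsi$, so its everywhere convergent Taylor series is a series in $\bxi$. Its gradient flow is $\dot A_j=2A_j\,\partial W/\partial\xi_j$. The induced field $(4\xi_j\,\partial W/\partial\xi_j)_j$ on $\R_+^d$ has divergence $\Delta W$, which is positive on $\{\varphi\ge\delta\}$ if $\beta\delta^2>d$.

The gradient of $W$ points from $\vc{A}$ to a weighted mean of the points of $\widetilde D$. Hence it decreases $|\vc{A}|^2=\|\bxi\|_1$ where $\|\bxi\|_1\ge R$. As $\beta\to\infty$, the weighted mean tends to the nearest point of $\widetilde D$, uniformly on the collar. So for large $\beta$ the gradient decreases $\varphi$ on $\{\delta\le\varphi\le2\delta\}$.

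Use a smooth cut-off to pass from $F_j/\xi_j$ on $\{\varphi\le\delta\}$ to $4\,\partial W/\partial\xi_j$ on $\{\varphi\ge2\delta\}$. Approximate the resulting functions by polynomials in $C^1$ on $\{\|\bxi\|_1\le3R\}$. This gives (P1)--(P3), and the first part of (P4) up to $3R$. Finally, subtract $(\|\bxi\|_1/2R)^{N-1}$ from each polynomial. For large $N$ this term is negligible in $C^1$ on $\{\|\bxi\|_1\le R\}$ and dominant on $\{\|\bxi\|_1\ge3R\}$.
\end{proof}

Both the logistic equation and the queue will be brought to the following form.

\begin{definition}\label{def:std}
A family of vector fields indexed by small $\rho>0$, possibly in different dimensions, has \emph{standard form} if each of them can be written as
\begin{equation}\label{eq:std}
\begin{split}
\dot A_j&=\bigl(\ii\widetilde\Omega_j(\bxi)+\tfrac{\sigma}{2}\widetilde P_j(\bxi)\bigr)A_j+E_j(\vc{A},\vc{w}),\\
\dot w_l&=\Lambda_l\bigl(B_lw_l+f_l(\vc{A},\vc{w})\bigr),
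\end{split}
\qquad\qquad \sigma:=\rho^{2N-1},
\end{equation}
in smooth coordinates on a set $\cV=\{|\vc{A}|^2\le R,\ \|\vc{w}\|\le1\}$. Here $\vc{w}$ consists of finitely many blocks $w_l$, each in a finite-dimensional normed space, and $\|\vc{w}\|:=\max_l\|w_l\|$. The norm on $\cV$ is $\max\{|\vc{A}|,\|\vc{w}\|\}$. We require that
\begin{itemize}
\item $\widetilde\Omega_j=\omega_j+O(\rho)$ and $\widetilde P_j=P_j+O(\rho)$ in $C^1$, both real, where $0<\omega_1<\cdots<\omega_d$ do not depend on $\rho$;
\item $\|\vc{E}\|_{C^1}<\rho\sigma^2$ and $\|f_l\|_{C^1}<1/2$;
\item $\|e^{tB_l}\|\le e^{-t}$ for $t\ge0$, and $\Lambda_l\ge\Lambda$ for some $\Lambda>0$ independent of $\rho$.
\end{itemize}
\end{definition}

Let $\bphi(a)$ be a column of linearly independent real functions with $\bphi'=S\bphi$ for a matrix $S$, and with $|\bphi(a)|\le Ce^{-\gamma a}$ for some $\gamma>0$. For a row vector $\vc{c}$, consider the system
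\begin{equation}\label{eq:log}
\dot y=-\vc{c}\vc{X},\qquad \dot{\vc{X}}=S\vc{X}+\bphi(0)g(y),\qquad g(y):=e^y-1 .
\end{equation}
Its bounded entire solutions satisfy
\begin{equation}\label{eq:volterra}
\dot y(t)=-\int_0^\infty K(a)\,g(y(t-a))\,da,\qquad K:=\vc{c}\bphi,
\end{equation}
which is Volterra's logistic equation for $e^y$. The rest of this section proves the following.

\begin{proposition}\label{prop:log}
There exist $\gamma$, $\bphi$ and, for small $\rho>0$, vectors $\vc{c}=\vc{c}_\rho$ such that:
\begin{itemize}
\item[\textup{(a)}] the kernel satisfies $\frac13\gamma e^{-\gamma a}\le-K'(a)\le3\gamma e^{-\gamma a}$ for $a\ge0$;
\item[\textup{(b)}] the systems \eqref{eq:log} have standard form, the origin has coordinates $(\vc{0},\vc{0})$, and on $\cV$ we have $\vc{X}=O(\rho)$ and $y=2\rho\sum_j\re A_j+O(\rho^2)$;
\item[\textup{(c)}] for every compact set $\cC$ and all small enough $\rho$, every entire solution of \eqref{eq:log} in $\cC$ lies in the interior of $\cV$.
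\end{itemize}
\end{proposition}

\paragraph{A kernel that is lossless at given frequencies} For rationally independent $\omega_1<\cdots<\omega_d$ in $(0,1)$ and for $\kk\in\mathbb{Z}^d$, put $\omega_\kk:=\sum_jk_j\omega_j$ and
\[
\cT:=\{\kk\colon\omega_\kk>0,\ \|\kk\|_1\le N\}.
\]

\begin{lemma}\label{lem:kernel}
There is an $h>0$, depending only on $d$ and $N$, with the following property. Let $\kappa_\kk$, $\kk\in\cT$, be real numbers with $h_\kk:=\kappa_\kk+1/\omega_\kk\in(0,h)$. Then there exist $\gamma\in(0,1)$ and a real function $K$, equal to $e^{-\gamma a}$ plus a faster decaying exponential polynomial, such that:
\begin{itemize}
\item[\textup{(K1)}] $\frac12\gamma e^{-\gamma a}\le-K'(a)\le2\gamma e^{-\gamma a}$;
\item[\textup{(K2)}] $\hK(\ii\omega_\kk)=\ii\kappa_\kk$ for $\kk\in\cT$;
\item[\textup{(K3)}] $\re\hK(\ii\omega)$ vanishes to order $2N+2$ at $\pm\omega_\kk$, $\kk\in\cT$, and is positive at all other real $\omega$.
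\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
u(v):=\frac{c_0\,v^{2N+2}}{((v-1)^2+4)^{N+2}},\qquad \Theta(t):=\frac1\pi\int_\R u(v)e^{\ii vt}\,dv,\quad t\ge0 .
\]
By residues, $\Theta(t)$ is a polynomial times $e^{(\ii-2)t}$. Also $\widehat\Theta(s)=\pi^{-1}\int u(v)(s-\ii v)^{-1}dv$ for $\re s>0$. Hence $\re\widehat\Theta(\ii v)=u(v)$ and $\widehat\Theta(0)=\ii\pi^{-1}\int u(v)v^{-1}dv$. Since $u(v)>u(-v)$ for $v>0$, we can choose $c_0>0$ so that $\widehat\Theta(0)=\ii$. Define
\[
K(a):=e^{-\gamma a}+2\gamma\sum_{\kk\in\cT}\re\bigl(e^{\ii\omega_\kk a}\Theta_\kk(\gamma a)\bigr),\qquad
\Theta_\kk(t):=h_\kk\Theta(t)+t\,p_\kk(t)e^{-2t},
\]
where the $p_\kk$ are complex polynomials of degree at most $2N+2$.

On the disc $|s|\le1$, consider the analytic functions
\[
R_\kk(s):=\hK(\ii\omega_\kk+\gamma s)+\ii/\omega_\kk-h_\kk\widehat\Theta(s).
\]
As $\gamma\to0$, $R_\kk$ equals the Laplace transform of $t\,p_\kk(t)e^{-2t}$ plus a real-affine function of all the $p_{\kk'}$ with coefficients $O(\gamma)$. That transform is $(s+2)^{-2N-4}$ times an arbitrary polynomial of degree at most $2N+2$. So its Taylor coefficients of orders $0,\ldots,2N+2$ determine $p_\kk$ by a linear isomorphism. For small $\gamma$ we can therefore choose $p_\kk=O(\gamma)$ so that these Taylor coefficients vanish for every $R_\kk$. Then $|R_\kk(s)|\le C\gamma|s|^{2N+3}$. This gives (K2), and it gives (K3) within distance $\gamma/2$ of the points $\pm\omega_\kk$.

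For all real $\omega$,
\[
\re\hK(\ii\omega)=\frac{\gamma}{\gamma^2+\omega^2}+\sum_{\kk\in\cT}\sum_\pm\re\widehat\Theta_\kk\Bigl(\ii\,\frac{\pm\omega-\omega_\kk}{\gamma}\Bigr).
\]
If $|v|\ge1/2$, then $\re\widehat\Theta_\kk(\ii v)\ge(c\,h_\kk-C\gamma)/(1+v^2)>0$ for small $\gamma$. This completes (K3). Finally, $\omega_\kk\le N$ implies
\[
|K'(a)+\gamma e^{-\gamma a}|\le\bigl(C_{d,N}\,h+O(\gamma)\bigr)\gamma e^{-\gamma a},
\]
so (K1) holds if first $h$ and then $\gamma$ are small.
\end{proof}

We take the $\omega_j$ so close to $1$ that $1/\omega_j-\omega_j<h$, and set $\kappa_{\vc{e}_j}:=-\omega_j$. The remaining $\kappa_\kk$ range over an open box. We require $\kappa_\kk\ne-\omega_\kk$ for them, and one more generic condition, \eqref{eq:generic} below. Let $K_0$ be the resulting kernel.

By Hermite interpolation there are functions $K_\kk$, $\kk\in\cT$, each a real polynomial times $e^{-a}$, such that
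\[
\hK_\kk(s)=1_{\{\kk=\kk'\}}+O(|s-\ii\omega_{\kk'}|^{2N+2})\quad\text{for all }\kk'\in\cT .
\]
Put $K_\bth:=K_0+\sum_{\kk\in\cT}\theta_\kk K_\kk$ for real $\theta_\kk$. Let $\bphi$ be a basis of the span of $K_0$, the $K_\kk$ and all their derivatives. Then $K_\bth=\vc{c}_\bth\bphi$ with $\vc{c}_\bth$ affine in $\bth$. For small $\bth$, Proposition~\ref{prop:log}(a) holds, and
\begin{equation}\label{eq:flat}
\re\hK_\bth(\ii\omega)=\theta_\kk+O(|\omega-\omega_\kk|^{2N+2}),\qquad\kk\in\cT .
\end{equation}

\paragraph{The unperturbed equation} Let $\cL$ be the linearisation of \eqref{eq:log} at the origin for $\bth=\vc{0}$. Its characteristic polynomial is $\det(s-S)\,(s+\hK_0(s))$. By (K3) and the maximum principle, $\re\hK_0\ge0$ in the right half-plane. Since $\re\hK_0$ vanishes at $\ii\omega_j$, the derivative $\hK_0'(\ii\omega_j)$ is real and non-negative. Put
\[
m_j:=1+\hK_0'(\ii\omega_j)\ge1 .
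\]
It follows from (K2) and (K3) that the $\pm\ii\omega_j$ are simple eigenvalues of $\cL$ and that all other eigenvalues have negative real part.

\begin{lemma}\label{lem:liouville}
For $\bth=\vc{0}$, the only bounded entire solution of \eqref{eq:log} is zero.
\end{lemma}

\begin{proof}
Write $g$ for $g(y(\cdot))$. Call a Schwartz function $\chi$ a \emph{filter} if its Fourier transform has compact support that avoids the points $\pm\omega_\kk$, $\kk\in\cT$.

Suppose first that $\chi*g=0$ for all filters. Then $g$ is bounded and has finite spectrum, so it is a real trigonometric polynomial without constant term. By \eqref{eq:volterra}, so is $\dot y$. If $g\not\equiv0$, then both have a positive highest frequency. The right-hand side of $\dot g=\dot y\,(1+g)$ then contains the sum of these two frequencies, and the left-hand side does not. Hence $g\equiv0$, and the solution is zero.

For a general bounded entire solution, let $g_T:=g\,1_{[-T,T]}$, with Fourier transform $\widetilde g_T$, and let $U(y):=e^y-1-y$. Multiply \eqref{eq:volterra} by $g$ and integrate over $[-T,T]$. By Plancherel's theorem,
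\begin{equation}\label{eq:energy}
\frac1{2\pi}\int_\R\re\hK_0(\ii\omega)\,|\widetilde g_T(\omega)|^2d\omega\le U(y(-T))+C\sup_{t\le-T}|g(t)| .
\end{equation}
The right-hand side is bounded in $T$, so $\chi*g\in L_2$ for every filter, by (K3). Being uniformly continuous, $\chi*g$ tends to zero at $-\infty$. By the first part of the proof, every limit of time shifts of the solution towards $-\infty$ is zero. So the right-hand side of \eqref{eq:energy} tends to zero as $T\to\infty$. Then $\chi*g=0$ for every filter, and the first part applies to the solution itself.
\end{proof}

\paragraph{Formal amplitude equations} We work with formal power series in $\vc{A}$, $\overline{\vc{A}}$ and $\bth$. A monomial has \emph{weight} $\kk$ if it depends on $\bpsi$ through $e^{\ii\langle\kk,\bpsi\rangle}$. Let $A^\kk$ be the monomial of lowest degree with weight $\kk$. Every series of weight $\kk$ is $A^\kk$ times a series in $(\bxi,\bth)$. Put $\xi^\kk:=|A^\kk|^2=\prod_j\xi_j^{|k_j|}$.

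There are real-valued series $\vc{Z}(\vc{A},\bth)$, $\alpha_j(\bxi,\bth)$ and $\Omega_j(\bxi,\bth)$ such that $(y,\vc{X})=\vc{Z}$ formally solves \eqref{eq:log} whenever
\begin{equation}\label{eq:nf}
\dot A_j=(\alpha_j+\ii\Omega_j)A_j .
\end{equation}
Here $\alpha_j(\vc{0},\vc{0})=0$, $\Omega_j(\vc{0},\vc{0})=\omega_j$, $\vc{Z}(\vc{0},\bth)=\vc{0}$, and the first component of $\vc{Z}$ is $Y=\sum_j(A_j+\overline A_j)$ plus terms of higher degree. This is the usual normal form, constructed degree by degree. The coefficient in $\vc{Z}$ of a monomial of weight $\kk$ is found by inverting $\ii\omega_\kk-\cL$. By rational independence this is possible unless $\kk=\pm\vc{e}_j$, and in that case the component along the eigenvector is absorbed into \eqref{eq:nf}.

Let $Y_\kk$ and $g_\kk$ be the parts of weight $\kk$ of $Y$ and $g(Y)$, and put $\Omega_\kk:=\sum_jk_j\Omega_j$. On series of weight $\kk$, differentiation along \eqref{eq:nf} is the operator
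\[
\cD=\ii\Omega_\kk+\mathcal{R},\qquad\mathcal{R}:=\sum_l\alpha_l\bigl(A_l\,\partial_{A_l}+\overline A_l\,\partial_{\overline A_l}\bigr).
\]
The operator $\cD-\ii\omega_\kk$ raises the degree. So we can eliminate $\vc{X}$ from \eqref{eq:log} and obtain
\begin{equation}\label{eq:transfer}
Y_\kk=-G_\bth(\cD)\,g_\kk,\qquad G_\bth(s):=\hK_\bth(s)/s,\qquad\kk\ne\vc{0},
\end{equation}
where $G_\bth$ is expanded in its Taylor series at $\ii\omega_\kk$.

Let $q_\kk$ be the coefficient of $A^\kk$ in $g(Y)$, so that $q_{\vc{e}_j}=1$. For $\|\kk\|_1\ge2$, \eqref{eq:transfer} gives $q_\kk=b_\kk/(1+G_0(\ii\omega_\kk))$, where $b_\kk$ is the coefficient of $A^\kk$ in $g(Y)-Y$. This coefficient is a polynomial in the numbers $G_0(\ii\omega_{\kk'})q_{\kk'}$ with $2\le\|\kk'\|_1<\|\kk\|_1$, and its constant term is $1/\prod_j|k_j|!$. Moreover, $G_0(\pm\ii\omega_{\kk'})=\kappa_{\kk'}/\omega_{\kk'}$ for $\kk'\in\cT$. Hence, for $\|\kk\|_1\le N+1$, $b_\kk$ is a rational function of the free parameters $\kappa_{\kk'}$ alone, and it is non-zero when they all vanish. We can therefore choose them in their box so that
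\begin{equation}\label{eq:generic}
q_\kk\ne0\quad\text{for }1\le\|\kk\|_1\le N+1 .
\end{equation}

The next step computes the $\alpha_j$ by a Manley--Rowe identity. The series $g(Y)\,\partial_{\psi_j}Y$ is the $\psi_j$-derivative of $e^Y-Y$, so its part of weight zero vanishes. Pairing $\kk$ with $-\kk$, we get
\begin{equation}\label{eq:MR}
\sum_{\kk\colon\omega_\kk>0}k_j\im(\overline g_\kk Y_\kk)=0,\qquad j=1,\ldots,d .
\end{equation}
Insert \eqref{eq:transfer}. The terms in the expansion of $G_\bth(\cD)g_\kk$ that do not contain $\mathcal{R}$ add up to $G_\bth(\ii\Omega_\kk)g_\kk$. All the other terms are combinations of $\alpha_1,\ldots,\alpha_d$ with coefficients of weight $\kk$. After multiplication by $\overline g_\kk$, these coefficients are divisible by $\xi^\kk$, and so by $\xi_j$ if $k_j\ne0$. Dividing \eqref{eq:MR} by $\xi_j$ gives
\begin{equation}\label{eq:alpha}
\sum_lM_{jl}(\bxi,\bth)\,\alpha_l=-\sum_{\kk\colon\omega_\kk>0}\frac{k_j\,|g_\kk|^2}{\xi_j}\,\frac{\re\hK_\bth(\ii\Omega_\kk)}{\Omega_\kk}
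\end{equation}
for some real series $M_{jl}$. Only $\kk=\vc{e}_j$ contributes to their constant terms, through $G_0'(\ii\omega_j)\mathcal{R}A_j$. Since $G_0'(\ii\omega_j)=m_j/(\ii\omega_j)$, the matrix $M(\vc{0},\vc{0})$ is diagonal with entries $m_j/\omega_j$. In particular $M$ is invertible.

For $\|\kk\|_1=N+1$, let $\theta_\kk$ denote the positive constant $\re\hK_0(\ii\omega_\kk)$; it is not a coordinate of $\bth$. From \eqref{eq:flat} and \eqref{eq:alpha},
\begin{equation}\label{eq:alpha2}
\alpha_j=-\frac{\omega_j}{m_j}\sum_{\omega_\kk>0,\ \|\kk\|_1\le N+1}\frac{k_j\,|q_\kk|^2}{\omega_\kk}\,\theta_\kk\,\frac{\xi^\kk}{\xi_j}+\text{remainder}.
\end{equation}
Each monomial of the remainder is of one of two kinds. Either it has degree at least $2N+2$ in $(\bxi,\bth)$. Or, for some $\kk$ in the sum, it is the product of $\theta_\kk$, a monomial in $\bxi$ of degree $\|\kk\|_1-1$, and a non-constant monomial in $(\bxi,\bth)$.

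Fix a monomial in $\bxi$ of degree between $1$ and $N$. The vectors $\kk\in\cT$ for which $\xi^\kk$ equals this monomial realise all sign patterns, up to an overall sign. So they span all the $\vc{e}_j$ such that $\xi_j$ divides the monomial. By \eqref{eq:generic}, there are real numbers $t_\kk$ with
\[
\xi_jP_j(\bxi)=-\frac{2\omega_j}{m_j}\sum_{\kk\in\cT}\frac{k_j\,|q_\kk|^2}{\omega_\kk}\,t_\kk\,\xi^\kk,\qquad j=1,\ldots,d .
\]
We now set
\[
\theta_\kk:=\rho^{2(N-\|\kk\|_1)+1}\,t_\kk,\quad\kk\in\cT,\qquad\vc{c}_\rho:=\vc{c}_\bth ,
\]
so that $\bth=O(\rho)$. We also truncate $\vc{Z}$, $\alpha_j$ and $\Omega_j$ after degree $4N$, keeping the same symbols. With $s:=\max\{\rho^2,\|\bxi\|_1\}\le1$, \eqref{eq:alpha2} becomes
\begin{equation}\label{eq:alpha3}
2\alpha_j=\sigma P_j(\bxi/\rho^2)+\Gamma_j(\bxi)+O\bigl(\sqrt s\,(\rho s^{N-1}+s^N)\bigr).
\end{equation}
Here $\Gamma_j$ collects the terms with $\|\kk\|_1=N+1$. It is homogeneous of degree $N$, and
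\begin{equation}\label{eq:top}
\sum_jm_j\xi_j\Gamma_j(\bxi)=-2\sum_{\omega_\kk>0,\ \|\kk\|_1=N+1}|q_\kk|^2\theta_\kk\,\xi^\kk\le-c\|\bxi\|_1^{N+1}.
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:log}} Part (a) has been shown. Give the stable subspace of $\cL$ a norm in which $\|e^{t\cL}\|\le e^{-\Lambda t}$ for some $\Lambda>0$. With $w$ in this subspace, the formula $(y,\vc{X})=\vc{Z}(\vc{A},\bth)+w$ defines analytic coordinates on a neighbourhood of the origin that does not shrink as $\bth\to\vc{0}$. In these coordinates,
\begin{equation}\label{eq:local}
\dot A_j=(\alpha_j+\ii\Omega_j)A_j+\mathcal{O},\qquad\dot w=\cL w+\mathcal{O},
\end{equation}
where $\mathcal{O}$ stands for analytic functions of order
\[
(|\vc{A}|+|\bth|)^{4N+1}+(|\vc{A}|+|\bth|+\|w\|)\,\|w\| .
\]
Replace $\vc{A}$ by $\rho\vc{A}$ and $w$ by $\rho^{4N}w$. On bounded sets of the new variables, $\mathcal{O}=O(\rho^{4N+1})$ in $C^1$. By \eqref{eq:alpha3}, $2\alpha_j/\sigma-P_j$ becomes a polynomial with coefficients $O(\rho)$, and the same is true of $\Omega_j-\omega_j$. So we obtain \eqref{eq:std} with one block, $\vc{E}=O(\rho^{4N})$ and $f_1=O(\rho)$. Since $\rho\sigma^2=\rho^{4N-1}$, this proves (b).

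For (c), let $\mathcal{E}_\rho$ be the union of the entire solutions in $\cC$. It is compact and invariant. By Lemma~\ref{lem:liouville} and compactness, it shrinks to the origin as $\rho\to0$. We work in the unscaled coordinates \eqref{eq:local}, and let $a$ be the maximum of $|\vc{A}|$ on $\mathcal{E}_\rho$. Variation of constants gives $\|w\|\le C(a+\rho)^{4N+1}$ on $\mathcal{E}_\rho$.

Consider a point of $\mathcal{E}_\rho$ where $\sum_jm_j\xi_j$ is maximal. There $\|\bxi\|_1\ge ca^2$, and the time derivative of this sum is zero. If $\|\bxi\|_1\ge3R\rho^2$, then $s=\|\bxi\|_1$, and (P4), \eqref{eq:alpha3} and \eqref{eq:top} give
\[
0\le-(c-C\sqrt s)\,(\rho s^N+s^{N+1})+Cs^{2N+1}.
\]
This is impossible for small $s$. Hence $a=O(\rho)$. In the scaled coordinates, therefore, $\vc{A}$ is bounded and $w=O(\rho)$ on $\mathcal{E}_\rho$. At a point where the scaled $\|\bxi\|_1$ is maximal we have $\sum_jH_j(\bxi)=O(\rho)$. By (P4), this forces $\|\bxi\|_1<R$ for small $\rho$. \qed

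\section{Reduction of the fluid model to the logistic equation}\label{sec:red}
We measure time by the service received per customer, $d\tau=dt/x$, and denote $d/d\tau$ by a dot. Then \eqref{eq:fluid} becomes
\begin{equation}\label{eq:clock}
\dot z_0=\lambda x-(\mu+\nu_0x)z_0,\qquad\dot z_i=\mu z_{i-1}-(\mu+\nu_ix)z_i,\quad i\ge1 .
\end{equation}
We regard this as a polynomial system on all of $\R^I$, with $x=\sum_iz_i$.

\begin{proposition}\label{prop:queue}
For every small $\rho>0$, there is a queue satisfying Assumption~\ref{ass:load} such that the systems \eqref{eq:clock} have standard form and:
\begin{itemize}
\item[\textup{(a)}] $\cG$ lies in the interior of $\cV$;
\item[\textup{(b)}] all points of $\cV$ with $\vc{w}=\vc{0}$ lie in $(0,\infty)^I$, and $\vc{A}=\vc{0}$ at $\vc{z}^*$;
\item[\textup{(c)}] $\|\vc{z}^*\|_1=1$, and $x=1-\varepsilon\bigl(\sum_j\re A_j+O(\rho)\bigr)$ on $\cV$ for some $\varepsilon\in(0,\rho]$.
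\end{itemize}
\end{proposition}

Fix $\rho$ and let $K$ be the kernel of Proposition~\ref{prop:log}. The queue depends on two integers $n$ and $\mu$. All claims below are for $n$ large and $\mu$ large given $n$. The symbol $o(1)$ refers to the limit $\mu\to\infty$ followed by $n\to\infty$, and the constant in $O_n(\cdot)$ may depend on $n$.

\paragraph{Choice of the parameters} After stage $0$ come $2n+1$ \emph{gate} stages and then $L:=\lceil\mu^{3/2}\rceil$ \emph{tail} stages. So $I=2n+2+L$. We prescribe the invariant point by
\[
z^*_{2n+1+l}:=\frac{K(l/\mu)}{n\mu^2}\quad(0\le l\le L),\qquad z_i^*:=2z_{i+1}^*\quad(1\le i\le2n),
\]
and $z_0^*:=1-\sum_{i\ge1}z_i^*$. Note that
\[
\overline K:=n\mu(1-z_0^*)=\int_0^\infty K(a)\,da+o(1).
\]
So $z_0^*$ is close to $1$, and the sequence $z_i^*$ is positive and strictly decreasing. Put
\[
\nu_0:=1/\mu,\qquad\nu_i:=\mu\,(z^*_{i-1}/z_i^*-1)\quad(i\ge1),\qquad\lambda:=(\mu+\nu_0)z_0^* .
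\]
Then all rates are positive, Assumption~\ref{ass:load} holds, and $\vc{z}^*$ is the invariant point. We have $\nu_1\ge\mu$ and $\mu/\nu_1=O_n(\mu^{-2})$. The other gate stages have $\nu_i=\mu$. The tail rates $h_l:=\nu_{2n+1+l}$, $1\le l\le L$, are bounded by a constant, by Proposition~\ref{prop:log}(a).

Introduce
\[
u_i:=z_i/z_i^*,\qquad y:=n(1-u_0),\qquad T:=n\mu\sum_{i\ge1}z_i^*u_i .
\]
In these variables \eqref{eq:clock} reads
\begin{align}
\dot y&=\overline Ku_0-T-xy/\mu,\qquad x=u_0+\frac{T-\overline Ku_0}{n\mu},\label{eq:y}\\
\dot u_i&=(\mu+\nu_i)u_{i-1}-(\mu+\nu_ix)u_i,\qquad i\ge1 .\label{eq:u}
\end{align}
For the tail we use the vector $\bze\in\R^L$ and the norm
\[
\zeta_l:=u_{2n+1+l}-1,\qquad\|\bze\|:=\sum_{l=1}^L\frac{e^{-\gamma l/(2\mu)}}{\mu+h_l}\,|\zeta_l| .
\]

\paragraph{A priori bounds}

\begin{lemma}\label{lem:apriori}
On $\cG$, the quantities $|y|$, $u_1,\ldots,u_{2n+1}$ and $\|\bze\|$ are bounded by a constant that does not depend on $\rho$, $n$ or $\mu$.
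\end{lemma}

\begin{proof}
We shall use the following comparison. In the equations \eqref{eq:u} for $i>i_0$, replace $x$ and $u_{i_0}$ by positive constants $\bar x$ and $\bar u_{i_0}$. The resulting linear system has the steady state
\[
\bar u_i=\frac{\mu+\nu_i}{\mu+\nu_i\bar x}\,\bar u_{i-1}.
\]
The relative deviations $v_i:=u_i/\bar u_i-1$ solve $\dot v_i=(\mu+\nu_i\bar x)(v_{i-1}-v_i)$ with $v_{i_0}=0$. Hence $|v_i(t)|$ is at most $\max_{l\le i}|v_l(0)|$ times the probability that a sum of $i$ independent exponential variables of rate $\mu$ exceeds $t$. For fixed $t$, this probability is $o(1)$ uniformly in $i\le2n+1+\mu t/2$. On $\R_+^I$, the right-hand side of \eqref{eq:u} increases in $u_{i-1}$ and decreases in $x$. So one-sided bounds on $x$ and $u_{i_0}$ let us compare the true solution with this linear system.

Since $\cG$ is compact and invariant, the time derivative of a coordinate vanishes where that coordinate is extremal on $\cG$. For $u_1$ this gives $u_1\le4$, because $x\ge u_0/2$ and $\nu_1\ge\mu$. For $z_i$ it gives $\max_\cG z_i\le\max_\cG z_{i-1}$. Thus $\sum_{i\ge1}z_i\le4Iz_1^*=O_n(\mu^{-1/2})$, and
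\begin{equation}\label{eq:crude}
z_0^*u_0\le x\le u_0+1/n\quad\text{on }\cG .
\end{equation}

\emph{Upper bound on $y$.} Take a solution in $\cG$ on which $y$ attains its maximum over $\cG$ at time $0$. Then $b:=u_0(0)$ is the minimum of $u_0$. It is positive, since $\dot z_0>0$ where $z_0=0$. Suppose that $y_1:=y(0)-2\overline K-1$ is positive. By \eqref{eq:y}, $\dot y\le\overline K$ while $y\ge0$. So \eqref{eq:crude} gives $x\le1-y_1/n$ on $[-2,0]$. Apply the comparison on this interval with $i_0=0$, $\bar u_0=b$ and zero initial data. The first $\mu$ tail stages then satisfy
\[
u_i(0)\ge\tfrac12\,b\,\bigl(1-y_1/(2n)\bigr)^{-2n}\ge\tfrac12\,b\,e^{y_1}.
\]
Hence $T(0)\ge\frac12K(1)be^{y_1}$. On the other hand, $\dot y(0)=0$ gives $T(0)\le\overline Kb$. So $e^{y_1}\le2\overline K/K(1)$, and $y\le C$ on $\cG$.

\emph{Gate and tail.} By \eqref{eq:crude}, we now have $x\ge1-C/n$ on $\cG$. Therefore
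\[
\max_\cG u_i\le\frac{\mu+\nu_i}{\mu+\nu_i(1-C/n)}\,\max_\cG u_{i-1}.
\]
Starting from $u_1\le4$, we get $u_i\le C$ in the gate and $u_{2n+1+l}\le Ce^{\gamma l/(4\mu)}$ in the tail. It follows that $\|\bze\|\le C$, and that $T\le C_1$ for a constant $C_1$.

\emph{Lower bound on $y$.} Let $y$ attain its minimum over $\cG$ at time $0$, and suppose that $y(0)\le-2y_2$ for a large fixed number $y_2$. Then $\dot y(0)=0$ gives $T(0)\ge\overline K$. While $y\le0$ we have $\dot y\ge-C_1$. So $y\le-y_2$, and hence $x\ge1+y_2/(2n)$, on $[-t_0,0]$, where $t_0:=y_2/C_1$. The comparison with $i_0=1$ and $\bar u_1=4$ gives $u_i(0)\le4e^{-y_2/2}+o(1)$ for the first $\mu t_0/2$ tail stages. For the other stages we use the bounds of the previous paragraph. Thus
\[
\overline K\le T(0)\le4e^{-y_2/2}\,\overline K+Ce^{-\gamma t_0/4}+o(1),
\]
which is false for large $y_2$.

All constants in this proof depend on $K$ only through Proposition~\ref{prop:log}(a), so they do not depend on $\rho$.
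\end{proof}

\paragraph{Approximate equations} Define
\[
\vc{X}:=\Pi\bze:=\sum_{l=1}^L\frac{\bphi(l/\mu)}{\mu+h_l}\,\zeta_l,\qquad
\Delta_i:=u_i-\Bigl(1-\frac y{2n}\Bigr)^{1-i}\quad(1\le i\le2n+1),
\]
and $\Delta_0:=0$. The norm of $\Pi$ is bounded by a constant that depends only on $\bphi$. By Lemma~\ref{lem:apriori}, the values of $(y,\vc{X})$ on $\cG$ lie in a compact set $\cC$ independent of $\rho$, $n$ and $\mu$. We take $\rho$ so small that Proposition~\ref{prop:log}(c) applies to this set.

Let $B$ be the matrix given by $(B\bze)_l:=(\mu+h_l)(\zeta_{l-1}-\zeta_l)$ with $\zeta_0:=0$. Let $\vc{b}:=(\mu+h_1)\vc{e}_1$, so that $\|\vc{b}\|\le1$. Consider any set on which $y$, the $\Delta_i$ and $\|\bze\|$ are bounded. There $T-\overline K=\vc{c}\vc{X}+O_n(1/\mu)$, since $K=\vc{c}\bphi$. Substitution into \eqref{eq:y} and \eqref{eq:u} gives
\begin{align}
x&=1-y/n+O_n(1/\mu),\qquad\dot y=-\vc{c}\vc{X}+o(1),\label{eq:a1}\\
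\dot\Delta_i&=(\mu+\nu_i)\bigl[\Delta_{i-1}-(1+O(1/n))\Delta_i+O_n(1/\mu)\bigr],\label{eq:a2}\\
\dot\bze&=B\bze+\bigl(g(y)+\Delta_{2n+1}\bigr)\vc{b}+o(1).\label{eq:a3}
\end{align}
In \eqref{eq:a2}, the factor in front of $\Delta_i$ is $1-y/n$ for $i=1$ and $1-y/(2n)$ for $i\ge2$. In \eqref{eq:a3}, the error consists of $((1-y/(2n))^{-2n}-e^y)\vc{b}$ and the vector with entries $h_l(1-x)(1+\zeta_l)$. The latter has norm at most $C|1-x|(1+\|\bze\|)$. Since $T$ and $x$ are affine functions of the $u_i$, the same expressions show that all these error estimates hold in $C^1$.

Summation by parts gives
\[
\Pi B\bze=\sum_{l=1}^L\Bigl(\bphi\bigl(\tfrac{l+1}\mu\bigr)-\bphi\bigl(\tfrac l\mu\bigr)\Bigr)\zeta_l-\bphi\bigl(\tfrac{L+1}\mu\bigr)\zeta_L .
\]
The last term is at most $C\mu e^{-\gamma\sqrt\mu/2}\|\bze\|$. Hence $\Pi B=S\Pi+o(1)$ in operator norm. Also $\Pi\vc{b}=\bphi(1/\mu)$, and so
\begin{equation}\label{eq:a4}
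\dot{\vc{X}}=S\vc{X}+\bphi(0)\bigl(g(y)+\Delta_{2n+1}\bigr)+o(1).
\end{equation}

\paragraph{Coordinates} The entries of $\bphi$ are linearly independent. So there is a row $\bchi$ of smooth functions, compactly supported in $(0,\infty)$, such that $\int\bphi\bchi\,da$ is the identity matrix. The map $\Sigma_0\vc{X}:=(\bchi(l/\mu)\vc{X})_{l\le L}$ satisfies $\Pi\Sigma_0=1+o(1)$. Put $\Sigma:=\Sigma_0(\Pi\Sigma_0)^{-1}$. Then $\Pi\Sigma=1$. Moreover, $\|\Sigma\vc{X}\|$, $\|B\Sigma\vc{X}\|$ and all the entries of $\Sigma\vc{X}$ are at most $C|\vc{X}|$ in size, with $C$ independent of $\rho$, $n$ and $\mu$. For a large constant $R_1$, write
\[
\bze=\Sigma\vc{X}+R_1w^{\mathrm t},\quad w^{\mathrm t}\in\ker\Pi,\qquad\qquad\Delta_i=\mu^{-1/(i+1)}w_i^{\mathrm g},\quad1\le i\le2n+1 .
\]
For $(y,\vc{X})$ use the coordinates of Proposition~\ref{prop:log}(b). Together with the new blocks $w^{\mathrm t}$ and $w_i^{\mathrm g}$, each restricted to its unit ball, they are smooth coordinates on a set $\cV\subset\R^I$. We check Definition~\ref{def:std}.

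On $\cV$ we have $\Delta_{2n+1}=o(1)$ in $C^1$. By \eqref{eq:a1} and \eqref{eq:a4}, $(y,\vc{X})$ satisfies \eqref{eq:log} up to $o(1)$ in $C^1$. Since $\rho$ is fixed, the strict inequalities for $\vc{E}$ and for the old block persist. By \eqref{eq:a2},
\[
\dot w_i^{\mathrm g}=(\mu+\nu_i)\bigl(-w_i^{\mathrm g}+o(1)\bigr),
\]
which has the required form. By \eqref{eq:a3},
\[
\dot w^{\mathrm t}=B'w^{\mathrm t}+R_1^{-1}(1-\Sigma\Pi)\bigl(B\Sigma\vc{X}+g(y)\vc{b}\bigr)+o(1),
\]
where $B'$ is the restriction of $(1-\Sigma\Pi)B$ to $\ker\Pi$. For small $t>0$, the weighted column sums of $1+tB$ give
\[
\|\bze+tB\bze\|\le\bigl(1-t\mu(1-e^{-\gamma/(2\mu)})\bigr)\|\bze\| .
\]
Since $\Pi B=o(1)$ on $\ker\Pi$, it follows that $\|e^{tB'}\|\le e^{-\gamma t/3}$. The remaining terms have $C^1$ norm at most $C/R_1+o(1)$. So for large $R_1$ this block has the required form, with rate $\gamma/3$.

\paragraph{Proof of Proposition~\ref{prop:queue}} It remains to check (a)--(c). On $\cG$, Lemma~\ref{lem:apriori} gives $\|w^{\mathrm t}\|<1$ if $R_1$ is large. The lemma also shows that \eqref{eq:a1}--\eqref{eq:a4} hold on $\cG$. Evaluating \eqref{eq:a2} at the extrema of $\Delta_i$, we find by induction that $\Delta_i=O_n(1/\mu)$ on $\cG$. Hence $w_i^{\mathrm g}=o(1)$ there.

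Along solutions in $\cG$, the pair $(y,\vc{X})$ therefore stays in $\cC$ and satisfies \eqref{eq:log} up to $o(1)$. By the Arzel\`a--Ascoli theorem, every limit point of its values lies on an entire solution of \eqref{eq:log} in $\cC$. Now (a) follows from Proposition~\ref{prop:log}(c).

If $\vc{w}=\vc{0}$, then $\Delta_i=0$, while $y$ and all the entries of $\bze=\Sigma\vc{X}$ are $O(\rho)$. So all $u_i$ are positive. At $\vc{z}^*$ we have $(y,\vc{X})=\vc{0}$. This gives (b). Finally, (c) holds with $\varepsilon:=2\rho/n$, by \eqref{eq:a1} and Proposition~\ref{prop:log}(b). \qed

\section{Proof of Theorems~\ref{th:main} and~\ref{th:chaos}}\label{sec:proof}
Take the queue of Proposition~\ref{prop:queue} with $\rho$ small, and put
\[
\cU:=\{\vc{z}\in\cV\cap\R_+^I\colon\bxi\in D\}.
\]

\paragraph{Dynamics in $\cU$} By \eqref{eq:std},
\begin{equation}\label{eq:xi}
\dot\bxi=\sigma\bigl(\vc{H}(\bxi)+O(\rho)\bigr)\quad\text{on }\cV .
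\end{equation}
Also, $\|w_l\|$ decreases strictly whenever it exceeds $1/2$. Together with (P4), this shows that $\cV$ is forward invariant. By (P2), $\cU$ is trapping, and every solution in $\cV$ that reaches $\{\varphi\le2\delta\}$ goes on to reach $\{\bxi\in D\}$.

By Proposition~\ref{prop:queue}(b), $(\bxi,\bpsi)$ maps $\cU$ onto $D\times\mathbb{T}^d$, and $\vc{z}^*\notin\cU$. On $\cU$ we have $\dot\psi_j=\omega_j+O(\rho)$ and $dt/d\tau=x=1+O(\rho)$. So Theorem~\ref{th:main}(b) follows from \eqref{eq:xi} and (P1). Theorem~\ref{th:main}(c) follows from Proposition~\ref{prop:queue}(c), because the $\omega_j$ do not depend on $\rho$.

\paragraph{Almost every solution enters $\cU$} Let $(\delta\vc{A},\delta\vc{w})$ be the difference of two solutions in $\cV$, or a solution of the linearised equation along one of them. We claim that the inequality
\begin{equation}\label{eq:cone}
\|\delta\vc{w}\|\le|\delta\vc{A}|
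\end{equation}
is preserved in forward time. The set $\cV$ is convex in our coordinates, and the rotation $\dot A_j=\ii\omega_jA_j$ is an isometry. So while \eqref{eq:cone} holds, $|\delta\vc{A}|$ changes at relative rate $O(\rho)$. If moreover $\|\delta w_l\|=|\delta\vc{A}|\ne0$, then $\|\delta w_l\|$ decreases at relative rate at least $\Lambda/2$. This proves the claim.

Fix the initial value of $\vc{w}$, and consider the map $\Psi_\tau\colon\vc{A}(0)\mapsto\vc{A}(\tau)$ of the ball $\{|\vc{A}|^2\le R\}$ into itself. By \eqref{eq:cone}, $\Psi_\tau$ is injective and its derivative is invertible. The field $(\ii\widetilde\Omega_j(\bxi)A_j)_j$ has zero divergence, and the field $(\frac12P_j(\bxi)A_j)_j$ has divergence $\dv\vc{H}(\bxi)$. By \eqref{eq:cone} again, the term $\vc{E}$ contributes at most $\rho\sigma^2|\delta\vc{A}|$ to the linearised equation. Liouville's formula gives
\[
\frac d{d\tau}\ln\det D\Psi_\tau=\sigma\bigl(\dv\vc{H}(\bxi(\tau))+O(\rho)\bigr).
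\]

Let $\mathcal{N}$ be the set of those $\vc{A}(0)$ for which $\varphi\ge2\delta$ at all times. By (P3), $\det D\Psi_\tau\ge e^{c\sigma\tau}$ on $\mathcal{N}$. Since $\Psi_\tau(\mathcal{N})$ has bounded volume, $\mathcal{N}$ is a null set. By Fubini's theorem, the points of $\cV$ whose solutions never reach $\{\bxi\in D\}$ form a null set in $\R^I$.

Every FMS approaches $\cG$, so it enters $\cV$ by Proposition~\ref{prop:queue}(a). The flow maps of \eqref{eq:clock} at integer times are local diffeomorphisms, and so preimages of null sets under them are null. This proves Theorem~\ref{th:main}(a). \qed

\paragraph{Proof of Theorem~\ref{th:chaos}} Take the suspension flow of the automorphism of $\mathbb{T}^{2p}$ made of $p$ copies of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Embed $\ell$ disjoint copies of its phase space as a submanifold $\mathcal{M}\subset(0,\infty)^d$, for a large $d$. Extend the vector field to a field $\vc{F}$ on a tubular neighbourhood, in such a way that its flow $\Phi_t$ maps normal discs into normal discs and multiplies the distance to $\mathcal{M}$ by $e^{-t}$. Over $\mathcal{M}$ there is a continuous invariant splitting $\vc{v}=\vc{v}^{\mathrm u}+\vc{v}^{\mathrm c}$ of $\R^d$. The first summand has dimension $p$ and is expanded exponentially by $D\Phi_t$. On the second, $D\Phi_t$ is bounded for $t\ge0$.

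We use the standard cone argument (see e.g.\ \cite{KH}). Extend the splitting continuously to a neighbourhood of $\mathcal{M}$, and consider the cones
\[
\{(\vc{v},\vc{u})\in\R^d\times\R^d\colon|\vc{v}^{\mathrm c}|+|\vc{u}|\le|\vc{v}^{\mathrm u}|\}.
\]
For a large $t_1$, the map $(\vc{v},\vc{u})\mapsto(D\Phi_{t_1}\vc{v},\vc{u})$ sends the cones over $\mathcal{M}$ into the cones of half the width, and at least triples $|\vc{v}^{\mathrm u}|$. Let $D$ be a thin closed tubular neighbourhood of $\mathcal{M}$, and let $\eta$ be small. By continuity and Gronwall's inequality, every solution of
\begin{equation}\label{eq:pseudo}
\Bigl|\frac{d\bxi}{ds}-\vc{F}(\bxi)\Bigr|\le\eta,\qquad
\Bigl|\frac{d\vc{v}}{ds}-D\vc{F}(\bxi)\vc{v}\Bigr|+\Bigl|\frac{d\vc{u}}{ds}\Bigr|\le\eta\,(|\vc{v}|+|\vc{u}|)
\end{equation}
with $\bxi\in D$ that starts in a cone is again in a cone after time $t_1$, with $|\vc{v}^{\mathrm u}|$ at least doubled.

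Construct the queue for these $D$, $\vc{F}$ and $\eta$. The $\ell$ components of $D$ split $\cU$ into $\ell$ trapping sets. Along a solution in $\cU$, take a solution of the linearisation of \eqref{eq:std} with $\delta\vc{w}(0)=\vc{0}$. Put $\vc{v}:=\delta\bxi$, $\vc{u}:=\sigma\,\delta\bpsi$ and $s:=\sigma\tau$. By \eqref{eq:cone}, the term $\vc{E}$ contributes $O(\rho\sigma^2)(|\vc{v}|+|\vc{u}|/\sigma)$ to the $\tau$-derivatives of $\delta\bxi$ and $\delta\bpsi$. The functions $\widetilde\Omega_j$ contribute $O(\rho)|\vc{v}|$ to that of $\delta\bpsi$. Together with (P1), this gives \eqref{eq:pseudo} for small $\rho$. Hence all non-zero initial data with $\vc{v}^{\mathrm c}=\vc{u}=\vc{0}$ grow exponentially in $\tau$.

It remains to return to the original clock. Let $\delta\vc{z}$ and $\widetilde{\delta\vc{z}}$ solve the linearisations of \eqref{eq:fluid} and \eqref{eq:clock} with the same initial value. Differentiating $\tau=\int_0^tdt'/x(t')$ with respect to the initial state gives
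\[
|\widetilde{\delta\vc{z}}(\tau)|\le|\delta\vc{z}(t)|+C\int_0^t|\delta\vc{z}(t')|\,dt' .
\]
Since $t$ and $\tau$ are comparable, exponential growth of the left-hand side implies $\limsup_{t\to\infty}t^{-1}\ln|\delta\vc{z}(t)|>0$. The finite time before an FMS enters $\cU$ does not affect its exponents. \qed

\section{Proof of Theorem~\ref{th:stat}}\label{sec:statproof}
The jump rates of $\Qr$ are $r$ times functions of the state that are smooth away from the origin, and its drift is the right-hand side of \eqref{eq:fluid}. We use the following standard estimate (see e.g.\ Darling and Norris \cite{DN}), which comes from exponential bounds for Poisson processes and Gronwall's inequality. For every compact $\cC\subset\R_+^I\setminus\{\vc{0}\}$ and all $T,\delta>0$, there is a $c>0$ such that, for large $r$ and all initial states in $\cC$,
\begin{equation}\label{eq:lln}
\pr\Bigl\{\sup_{t\le T}|\Qr(t)-\vc{z}(t)|>\delta\Bigr\}\le e^{-cr}.
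\end{equation}
Here $\vc{z}(\cdot)$ is the FMS with the same initial state.

\paragraph{Leaving a trapping set} At time $1$, the fluid flow maps a trapping set $\cU'$ into a compact subset of its interior. By \eqref{eq:lln} and the Markov property, there is a $c_1>0$ such that, for large $r$, all initial states in $\cU'$ and all integers $T\ge1$,
\begin{equation}\label{eq:exit}
\pr\{\Qr(T)\notin\cU'\}\le Te^{-c_1r}.
\end{equation}

If $D$ is disconnected, then $\cU$ is a disjoint union of two trapping sets, and one of them has $\pi^r$-measure at most $1/2$. Start the chain in that set. By \eqref{eq:exit}, its law is at distance at least $3/8$ from $\pi^r$ at all integer times up to $e^{c_1r}/8$. The distance is non-increasing in time, so (b) follows.

\paragraph{Entering $\cU$} Let $\cC_0:=\{\vc{z}\in\R_+^I\colon\|\vc{z}\|_1\le2\lambda/\nu_{\min}\}$. The comparison with the $M/M/\infty$ queue gives $\pi^r(\cC_0)\ge1-e^{-cr}$.

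The set $\mathcal{B}$ of states in $(0,\infty)^I$ whose FMS enters $\cU$ is open. By Theorem~\ref{th:main}(a), it is dense. Fix a small $a>0$. For each $\vc{z}\in\cC_0$, the box $\vc{z}+(a,2a)^I$ contains a closed ball of positive radius that lies in $\mathcal{B}$, and the same ball serves for all states near $\vc{z}$. By compactness, finitely many balls serve for all of $\cC_0$. Choose an integer $T$ such that all FMS's starting in these balls lie in the interior of $\cU$ from time $T-1$ on.

Let the chain start at a state $\vc{z}\in\cC_0$. For large $r$, the corresponding ball contains a state $\vc{z}+\vc{a}$ of the chain. This state is reached by the following sequence of jumps: first $r\|\vc{a}\|_1$ arrivals, and then, for $i=0,\ldots,I-2$ in turn, $r(a_{i+1}+\cdots+a_{I-1})$ completions of stage $i$. There are at most $2I^2ar$ jumps. Whenever a completion of stage $i$ is required, that stage holds at least $ar$ customers. So each required jump has probability at least $a/C$, with $C$ independent of $a$ and $r$.

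Given this sequence of jumps, its mean duration is at most $2I^2a/\lambda\le1/2$. Hence it is completed by time $1$ with probability at least $1/2$. The strong Markov property and \eqref{eq:lln} now give, for large $r$ and all initial states in $\cC_0$,
\begin{equation}\label{eq:enter}
\pr\{\Qr(T)\in\cU\}\ge\tfrac14\,(a/C)^{2I^2ar}\ge\tfrac14\,e^{-c_1r/2}.
\end{equation}
Here $c_1$ is the constant in \eqref{eq:exit} for $\cU'=\cU$. It does not depend on $T$, so the last inequality holds if $a$ was chosen small enough.

\paragraph{Stationary distributions} In stationarity, being outside $\cU$ at time $0$ and inside at time $T$ has the same probability as the reverse. By \eqref{eq:exit} and \eqref{eq:enter},
\[
\pi^r(\cC_0\setminus\cU)\le4Te^{-c_1r/2}.
\]
Together with the bound on $\pi^r(\cC_0)$, this proves the first claim of (a). Since $\cU$ is compact, every weak limit point $\pi$ of $\pi^r$ is carried by $\cU$. Applying \eqref{eq:lln} with $\cC=\cU$ to the stationary chain shows that $\pi$ is invariant under the fluid flow.

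Finally, if $\pi$ had an atom, then every point of its forward orbit would be an atom of at least the same mass. The orbit would then be finite, and so the atom would be an invariant point. The only invariant point is $\vc{z}^*$, which does not belong to $\cU$. \qed

\end{document}
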